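# THE RANK OF CONJUGATE DIRECTION UPDATES WITH LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The update of Best and Ritter carries conjugate directions from one set of active constraints to the next by a correction of rank one, but its result depends on the path taken. We ask what it costs to remove this dependence. Consider a strictly convex problem in $n$ variables with generic constraint gradients, whose number is sufficiently large in terms of $n$. For $1\le q<n$, every assignment of conjugate bases to sets of constraints needs a correction of rank at least $\min\{q,n-q\}/32$ for some addition of a $q$-th constraint. This holds even if directions can be reordered and rescaled at no cost. Under the same assumptions, the least worst-case rank of a rule which remembers only the last $h$ sets has exact order $1+n/h$. It also follows that every choice of square factors $S'S=H$ for the positive definite $(r,r)$-matrices $H$ changes by rank at least $(r-8)/16$ under some rank-one change of $H$.

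AMS Subject Classification: 90C20, 65F25, 12F10

Key Words: Quadratic programming, conjugate directions, low-rank update, history independence.

## 1. Introduction

The quadratic programming method of Best and Ritter [3] maintains a basis of conjugate directions for the null space of the active constraints. When a constraint becomes active, their Lemma 1 repairs this basis by a correction of rank one, as a pivot repairs the basis inverse in the simplex method. There is one difference. Up to order, the simplex inverse is determined by the active constraints, while the conjugate directions depend on how these constraints were reached. Can conjugate directions be attached to the active sets once and for all, so that every update still has small rank?

We show that this is impossible for strictly convex problems with sufficiently many generic constraints. Recomputing the directions from the changed constraint onward, in a fixed order of the constraints, is then optimal within a constant factor. The choice of directions may depend on all problem data and need not be continuous or computable. Under the same assumptions we determine, within a constant factor, the least rank of an update which forgets its past after $h$ steps. The ranks are exact ranks, all sequences of additions and deletions are admitted, and the proof gives no estimate of the number of constraints required.

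The dependence on the order of the updates is familiar; see [11] for a recent account. Null space bases which are functions of the constraint matrix were studied in [4], [5] and [8] with regard to continuity. The obstruction found in [4] is global, whereas ours is present in every neighborhood, including those on which smooth bases exist. A rational matrix function changes by bounded rank under a rank-one perturbation [2], and the principal square root does so approximately [13]. We know of no earlier lower bound on the rank that holds for all choices of a basis or a factor. The closest result in spirit is the lower bound for memoryless assignments of workers to tasks in [1]. It counts changes of position, which are free here. Our final coloring argument resembles the one used there.

## 2. General description of the problem

Let $n\ge2$ and consider the minimization of
$$Q(x)=c'x+\tfrac12x'Cx\qquad\text{subject to}\qquad Ax\le b,$$
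where $x\in E^n$, $C$ is positive definite, and $A$ has rows $a_1',\dots,a_m'$ with $m\ge n$. Any $n$ rows are assumed to be linearly independent. A prime denotes transposition, also for complex matrices, and $[m]=\{1,\dots,m\}$. Replacing $A$ with $AC^{-1/2}$ and each direction $z$ with $C^{1/2}z$ changes none of the ranks below. We therefore take $C=I$.

A *working set* is a set $W\subset[m]$ with at most $n$ elements. A *conjugate basis* for $W$ is a matrix $Z$ whose columns are mutually orthogonal and form a basis of
$$T_W=\{x\mid a_i'x=0,\ i\in W\}.$$
It is *normalized* if $Z'Z=I$.

A *selection matrix* has at most one nonzero entry in each row and each column. The rank of the update from $Y$ to $Z$ is
$$\delta(Y,Z)=\min\{\operatorname{rank}(Z-YS)\mid S\text{ a selection matrix}\}.$$
Thus discarding, reordering and rescaling directions cost nothing. Products of selection matrices are selection matrices, so
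$$\delta(X,Z)\le\delta(X,Y)+\delta(Y,Z).\tag{2.1}$$
The lower bounds will be proved for $d(Y,Z)=\min\{\delta(Y,Z),\delta(Z,Y)\}$. They then apply both to adding and to dropping a constraint.

In normalized form the update of [3] is a Householder reflection. Let $Y=(p_1,\dots,p_{r+1})$ be a normalized basis for $U$, and let a constraint with gradient $a$ be added to give $W$. Put $p=YY'a$ and $u=p\pm\|p\|p_{r+1}$, with a sign for which $a'u>0$. Then $u'u=2a'u$, and $u'p_i=a'p_i$ for $i\le r$. The reflection along $u$ therefore maps $p_i$ to
$$z_i=p_i-\frac{a'p_i}{a'u}\,u,\qquad i=1,\dots,r.$$
Hence $Z=(z_1,\dots,z_r)$ is a normalized basis for $W$, and $\delta(Y,Z)\le1$. If $y\in E^r$ is extended by zeros whenever more components are needed, then
$$a'Yy=0\quad\text{implies}\quad Zy=Yy.\tag{2.2}$$
When the constraint is dropped, we append as last column the unit vector $z\in T_U$ which is orthogonal to $T_W$ and has $a'z>0$. This too is an update of rank one. We call these two operations the *basic update*.

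The *ordered basis* $Z(W)$ is obtained from the identity matrix by adding the constraints of $W$ in increasing order of their subscripts. It depends on $W$ alone. For $1\le q<n$ put
$$r=n-q,\qquad s=\min\{q,r\},\qquad \Phi=\sum_{j=1}^q\min\{j,r\}=\sum_{\alpha=1}^s(q-\alpha+1).$$
Note that $\Phi\ge qs/2$.

**Lemma 1.** If $W=\{i_1<\dots<i_q\}$, then
$$\delta\big(Z(W\setminus i_p),Z(W)\big)\le\min\{q-p+1,r\},\qquad p=1,\dots,q.$$
Thus each of these ranks is at most $s$, and their sum is at most $\Phi$.

*Proof.* Let $X=Z(\{i_1,\dots,i_{p-1}\})$. The vectors $y\in E^r$ with $Xy\in T_W$ form a subspace of codimension at most $\min\{q-p+1,r\}$. For them, (2.2) gives $Z(W)y=Xy=Z(W\setminus i_p)y$. ∎

We shall prove that the sum $\Phi$ can be lowered by a factor of at most 16 when there are sufficiently many generic constraints. The next lemma disposes of the scaling.

**Lemma 2.** Let $Y$ and $Z$ be conjugate bases with $r+1$ and $r$ columns, and let $\hat Y,\hat Z$ be their normalizations. There is a selection matrix $\Sigma$ with entries $0,\pm1$ such that
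$$\operatorname{rank}(\hat Z-\hat Y\Sigma)\le2\,d(Y,Z).$$

*Proof.* Let $k=d(Y,Z)$. Denote $\hat Y,\hat Z$ by $X_1,X_2$ in such an order that $X_2-X_1S$ has rank $k$ for some selection matrix $S$. The matrix $D=S'S-I$ is diagonal, and $y'Dy=0$ on the kernel $N$ of $X_2-X_1S$. Since $N$ has codimension $k$, at most $k$ entries $D_{jj}$ are positive.

Let $N_0$ consist of those $y\in N$ whose corresponding components vanish. It has codimension at most $2k$. For $y\in N_0$ the equation $y'Dy=0$ forces $y_j=0$ whenever $D_{jj}\ne0$.

The columns of $S$ with $D_{jj}=0$ are signed unit vectors. Keep them, and complete them to a selection matrix $S_1$ with exactly $r$ nonzero entries, all $\pm1$. Then $X_2-X_1S_1$ vanishes on $N_0$. If $X_1=\hat Y$, take $\Sigma=S_1$. Otherwise $S_1S_1'=I$, and we take $\Sigma=S_1'$. ∎

## 3. Detailed statement of an update with limited memory

A *path* is a sequence $W_0,W_1,\dots$ of working sets in which each step adds or drops one constraint. An *update rule* assigns a conjugate basis $Z_j$ to $W_j$ as a function of $W_0,\dots,W_j$. It may depend on the problem data in any way. Its *rank* is the largest value of $\delta(Z_j,Z_{j+1})$ on any path. It has *depth* $h$ if $Z_j$ is determined by $j$ and the last $h$ sets $W_{j-h+1},\dots,W_j$, where negative subscripts are omitted.

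The following rule spreads the return to an ordered basis over $\ell$ steps. This is the gradual rebuilding used for dynamic data structures [10]. Start with $Z_0=X_0=Z(W_0)$. In cycle $j$ we are given $W_{j+1}$ and two normalized bases $Z_j,X_j$ for $W_j$.

**Step 1.** Apply the basic update to $Z_j$ and to $X_j$. Call the results $Z$ and $X$.

**Step 2.** Repeat the following until $Z=X$, but at most $1+\lceil n/\ell\rceil$ times. Let $z,x$ be the first pair of corresponding columns that differ. Put $v=z-x$ and replace $Z$ with $(I-2vv'/v'v)Z$.

**Step 3.** Set $Z_{j+1}=Z$. If $\ell$ divides $j+1$, set $X_{j+1}=Z(W_{j+1})$; otherwise set $X_{j+1}=X$.

**Lemma 3.** This rule has rank at most $2+\lceil n/\ell\rceil$ and depth $2\ell$. It produces at most $m^{2\ell}$ different bases for each working set.

*Proof.* The basic update and each reflection contribute at most one to the rank. This gives the first assertion.

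Step 1 raises $\operatorname{rank}(Z-X)$ by at most one. For an addition this follows from (2.2), and for a deletion both bases receive the same column. A reflection in Step 2 preserves $T_{W_{j+1}}$ and maps $z$ to $x$. If $Zy=Xy$, it fixes $Zy$, since $v'Zy=z'Zy-x'Xy=0$. Hence it lowers $\operatorname{rank}(Z-X)$.

Steps 1 and 2 together therefore lower this rank by at least $n/\ell$ or make it zero. Consequently $Z=X$ on entering Step 3 whenever $\ell$ divides $j+1$. It follows that for $(e+1)\ell\le j<(e+2)\ell$ the basis $Z_j$ is determined by the sequence $W_{e\ell},\dots,W_j$. For $j<\ell$ it is determined by $W_0,\dots,W_j$. These sequences have at most $2\ell$ terms, and at most $m^{2\ell}$ of them end in a given working set. ∎

## 4. Lower bounds on the rank

The basis for $W\setminus i$ has to be chosen without knowing which constraint $i$ will be added. Lemma 4 shows that $q$ such bases cannot all be close to one basis for $W$, if they are algebraic functions of the gradients. Lemma 5 removes the assumption of algebraicity.

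We use four standard facts (see [9]).

- **(F1)** A valuation extends to every algebraic field extension, and the extension of residue fields is algebraic.
- **(F2)** Two extensions of an algebraically closed field which are algebraically independent over it are linearly disjoint over it.
- **(F3)** If a domain is finitely generated over a subring, there is an element $g\neq0$ of the subring such that every homomorphism of the subring into an algebraically closed field which does not annihilate $g$ extends to the domain.
- **(F4)** Projection along a projective variety maps Zariski closed sets to Zariski closed sets.

Fix $q$ with $1\le q<n$. For an algebraically closed field $F\supset\mathbb C$, let $\mathrm{Gr}(F)$ be the Grassmannian of $r$-dimensional subspaces of $F^{n+r}$. Call a tuple
$$(a_1,\dots,a_q;\Gamma_1,\dots,\Gamma_q)\in(F^n)^q\times \mathrm{Gr}(F)^q$$
*cheap* if there is a $\Gamma\in \mathrm{Gr}(F)$ such that
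$$\gamma'\tilde\gamma=0,\qquad (a_i',0)\gamma=0\qquad\text{for all }\gamma,\tilde\gamma\in\Gamma,\ i\in[q],\tag{4.1}$$
$$\sum_{i=1}^q\big(r-\dim(\Gamma\cap\Gamma_i)\big)<\Phi/8.\tag{4.2}$$
These conditions are closed. By (F4), the cheap tuples are the $F$-points of a Zariski closed set $V$ defined over $\mathbb C$.

For an $(n,r)$-matrix $Y$ put $\Gamma(Y)=\{(Yy,\iota y)\mid y\in\mathbb C^r\}$, where $\iota^2=-1$. If $Z$ is a normalized basis for the gradients $a_1,\dots,a_q$, then $\Gamma(Z)$ satisfies (4.1). Moreover,
$$r-\dim\big(\Gamma(Z)\cap\Gamma(Y)\big)=\operatorname{rank}(Z-Y).\tag{4.3}$$

Let $x_1,\dots,x_q$ be vectors of $n$ indeterminates each. Let $K=\mathbb C(x_1,\dots,x_q)$, and let $\Omega$ be an algebraic closure of $K$. For $u\subset[q]$ let $\Omega_u$ be the algebraic closure of $\mathbb C(x_l\mid l\in u)$ in $\Omega$.

**Lemma 4.** If $\Gamma_i\in \mathrm{Gr}(\Omega_{[q]\setminus i})$ for every $i$, then $(x_1,\dots,x_q;\Gamma_1,\dots,\Gamma_q)$ is not cheap.

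*Proof.* Let $\Gamma\in \mathrm{Gr}(\Omega)$ satisfy (4.1) with $a_i=x_i$, and put $k_i=r-\dim(\Gamma\cap\Gamma_i)$. We show that $\sum k_i\ge\Phi/8$.

a) *A degeneration of the gradients.* Let $(O,B)$ be the generic point over $\mathbb C$ of the irreducible variety $SO_n\times\mathbb C^{q\times q}$. Let $F_s$ be an algebraic closure of its function field. For $\alpha=s,\dots,1$ let $F_{\alpha-1}$ be the field of Puiseux series in $t_\alpha$ over $F_\alpha$. All these fields are algebraically closed.

Setting $t_1,\dots,t_\alpha$ equal to zero, in this order, defines a place $\pi_\alpha:F_0\to F_\alpha\cup\{\infty\}$. Let $\pi_0$ be the identity. Let $\sigma_\alpha$ be the automorphism of $F_0$ which acts termwise, multiplying $t_\alpha^\lambda$ by $\exp(2\pi\iota\lambda)$ and fixing $F_s$ and the powers of the other variables. Then
$$\pi_\alpha\sigma_\alpha=\pi_\alpha,\qquad \pi_s\sigma_\alpha=\pi_s.\tag{4.4}$$

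With unit vectors $e_j$, put $f_\alpha^\pm=e_{2\alpha-1}\pm\iota e_{2\alpha}$ and
$$y_\alpha=f_\alpha^++t_\alpha f_\alpha^-,\qquad w_\alpha=f_\alpha^+-t_\alpha f_\alpha^-,\qquad\alpha=1,\dots,s.$$
Name the remaining unit vectors $e_{2s+1},\dots,e_n$ either $y_{s+1},\dots,y_q$ or $w_{s+1},\dots,w_r$, according as $q>s$ or $r>s$. The $n$ vectors $y_\beta,w_\beta$ are mutually orthogonal, and $y_\alpha'y_\alpha=-w_\alpha'w_\alpha=4t_\alpha$ for $\alpha\le s$. Set
$$x_i=O\sum_{\beta=1}^qB_{i\beta}\,y_\beta,\qquad i=1,\dots,q.$$

If $0\le\alpha\le s$ and $|u|=q-\alpha$, the entries of the vectors $\pi_\alpha(x_i)$, $i\in u$, are algebraically independent over $\mathbb C$. To see this, regard them as polynomial functions of $O,B,t_{\alpha+1},\dots,t_s$. Give these $t$'s the value $1/4$, and put $B_{i\beta}=0$ for $\beta\le\alpha$. Then $y_{\alpha+1},\dots,y_q$ are orthonormal. Since $q-\alpha<n$, an element of $SO_n(\mathbb C)$ carries them to any other orthonormal system of that size. Hence the functions take as a value every tuple of $q-\alpha$ complex vectors with nonsingular Gram matrix. These tuples are Zariski dense.

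The case $\alpha=0$ justifies the notation $x_i$ and lets us regard $\Omega$ as a subfield of $F_0$. Each $\sigma_\alpha$ fixes $K$ and so preserves every $\Omega_u$. If $|u|\le q-\alpha$, then $\pi_\alpha$ is finite on $\mathbb C(x_l\mid l\in u)$. It is therefore finite, and hence injective, on $\Omega_u$. By (4.4),
$$\sigma_\alpha\text{ is the identity on }\Omega_u\text{ whenever }|u|\le q-\alpha.\tag{4.5}$$

b) *The Galois group.* Choose a finite Galois extension $L\subset\Omega$ of $K$ over which $\Gamma$ and all $\Gamma_i$ are defined, and let $G$ be its group. For $I\subset[q]$ let $H_I$ be the group of automorphisms of $\Omega$ which fix $K$ and $\Omega_{[q]\setminus I}$ pointwise. Let $G_i$ be the image of $H_{\{i\}}$ in $G$. It fixes $\Gamma_i$. It is normal, because every $K$-automorphism of $\Omega$ preserves $\Omega_{[q]\setminus i}$. We claim that
$$\sigma_\alpha|_L\in\prod_{i\in I}G_i\qquad\text{whenever }|I|\ge\alpha.\tag{4.6}$$

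By (4.5) we have $\sigma_\alpha|_\Omega\in H_I$. It thus suffices to prove $H_{I\cup i}\subset H_{\{i\}}H_I$ for $i\notin I$. By (F2), the fields $\Omega_{[q]\setminus I}$ and $\Omega_{[q]\setminus i}$ are linearly disjoint over $\Omega_{[q]\setminus(I\cup i)}$. Given $\sigma\in H_{I\cup i}$, there is therefore an automorphism of their compositum which equals $\sigma$ on the first field and the identity on the second. It fixes $K$ and extends to some $\tau\in H_{\{i\}}$. Then $\tau^{-1}\sigma\in H_I$, as required.

c) *Projectors.* Let $R$ be the orthogonal $(n+r,n+r)$-matrix over $F_0$ whose columns are, in this order,
$$\Big(\frac{Ow_\beta}{\sqrt{w_\beta'w_\beta}},0\Big)_{\beta\le r},\qquad(0,e_\beta)_{\beta\le r},\qquad\Big(\frac{Oy_\beta}{\sqrt{y_\beta'y_\beta}},0\Big)_{\beta\le q}.$$
Then $\sigma_\alpha(R)=RD_\alpha$, where $D_\alpha$ is diagonal with $-1$ in positions $\alpha$ and $2r+\alpha$, and $1$ elsewhere.

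The *reduction* of a subspace of $F_0^{n+r}$ is the image under $\pi_s$ of its vectors with finite entries. Reduction preserves inclusions. It also preserves dimension, since a maximal minor of least valuation gives a basis matrix with finite entries which contains an identity matrix. The field $F_s$ is algebraically closed, of characteristic zero and of the cardinality of $\mathbb C$. We fix an abstract isomorphism $F_s\cong\mathbb C$ and view reductions as subspaces of $\mathbb C^{n+r}$.

For $g\in G$ let $P(g)$ and $P^i(g)$ be the Hermitian orthogonal projectors onto the reductions of $R'g(\Gamma)$ and $R'g(\Gamma_i)$. Their ranges have dimension $r$ and share a subspace of dimension $r-k_i$. Hence
$$\sum_{\alpha,\beta}|P_{\alpha\beta}(g)-P^i_{\alpha\beta}(g)|^2=2r-2\operatorname{tr}P(g)P^i(g)\le2k_i.\tag{4.7}$$

Since $g$ fixes the $x_i$, the space $g(\Gamma)$ satisfies (4.1). As $B$ is nonsingular, the range of $P(g)$ lies in $\mathbb C^{2r}\times\{0\}$. The bilinear form $\gamma'\tilde\gamma$ vanishes on this range, so its complex conjugate is its Hermitian complement in $\mathbb C^{2r}$. Thus $P(g)+\overline{P(g)}$ is the identity on $\mathbb C^{2r}$. For $\alpha\le s$ we obtain $P_{\alpha\alpha}(g)=\frac12$ and, from $P^2=P$,
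$$\sum_{\beta\le2r,\ \beta\ne\alpha}|P_{\alpha\beta}(g)|^2=\tfrac14.\tag{4.8}$$

By (4.4), applying $\sigma_\alpha$ to a subspace does not change its reduction. Since $\sigma_\alpha(R'g(\Gamma))=D_\alpha R'\,\sigma_\alpha g(\Gamma)$, we have $P(\sigma_\alpha g)=D_\alpha P(g)D_\alpha$. In particular,
$$P_{\alpha\beta}(\sigma_\alpha g)=-P_{\alpha\beta}(g),\qquad\alpha\le s,\ \beta\le2r,\ \beta\ne\alpha.\tag{4.9}$$

d) *Averaging.* For complex functions $\varphi$ on $G$ let $\|\varphi\|^2$ be the mean of $|\varphi|^2$. Let $(\mu_i\varphi)(g)$ be the mean of $\varphi(\tau g)$ over $\tau\in G_i$. Because the $G_i$ are normal, the $\mu_i$ are commuting orthogonal projectors, and $\prod_{i\in I}\mu_i$ averages over $\prod_{i\in I}G_i$. As in the decomposition of Efron and Stein [6], $\varphi$ is the orthogonal sum of the functions
$$\varphi_I=\prod_{i\in I}\mu_i\prod_{i\notin I}(1-\mu_i)\,\varphi,\qquad I\subset[q].$$
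Let $\varphi=P_{\alpha\beta}$ be one of the entries in (4.9). By (4.6) and (4.9), $\varphi_I=0$ whenever $|I|\ge\alpha$. Therefore
$$\sum_{i=1}^q\|\varphi-\mu_i\varphi\|^2=\sum_I(q-|I|)\|\varphi_I\|^2\ge(q-\alpha+1)\|\varphi\|^2.$$

The function $P^i_{\alpha\beta}$ is fixed by $\mu_i$, since $G_i$ is normal and fixes $\Gamma_i$. Hence $\|\varphi-P^i_{\alpha\beta}\|\ge\|\varphi-\mu_i\varphi\|$. Summing over the entries in (4.9), and using (4.7) and (4.8), we find
$$2\sum_{i=1}^qk_i\ge\frac14\sum_{\alpha=1}^s(q-\alpha+1)=\frac\Phi4.\qquad∎$$

Consider now an array of vectors $a_{i\nu}\in\mathbb C^n$, where $i\in[q]$ and $\nu\in[M]$. Call it *solvable* if there are maps $\Gamma_i:[M]^q\to \mathrm{Gr}(\mathbb C)$, with $\Gamma_i$ independent of its $i$-th argument, such that
$$\big(a_{1\nu_1},\dots,a_{q\nu_q};\Gamma_1(\nu),\dots,\Gamma_q(\nu)\big)\in V\qquad\text{for all }\nu\in[M]^q.$$

**Lemma 5.** There are an integer $M$ and a nonzero polynomial $\Delta$, depending only on $n$ and $q$, such that $\Delta$ vanishes on every solvable array of $qM$ vectors.

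*Proof.* By (F4) the solvable arrays of a given size form a Zariski closed set. If the lemma is false, every array of every size is solvable. We then prove the following statement for $j=0,\dots,q$.

$(A_j)$ *There are maps $f_i(a_{j+1},\dots,a_q)$ from $(\mathbb Z^n)^{q-j}$ to $\mathrm{Gr}(\Omega_{[j]\setminus i})$, with $f_i$ independent of $a_i$ for $i>j$, such that*
$$(x_1,\dots,x_j,a_{j+1},\dots,a_q;f_1,\dots,f_q)\in V$$
*for all arguments.*

Statement $(A_q)$ contradicts Lemma 4.

a) *The case $j=0$.* Enumerate $\mathbb Z^n$, and let $a_{i\nu}$ be its $\nu$-th point. The solutions for $\nu\le M$ form a nonempty projective algebraic set $X_M$. As $M'$ increases, the images of $X_{M'}$ in $X_M$ form a decreasing chain of closed sets, so they stabilize. Restriction maps each stable image onto the preceding one. There is thus a compatible sequence of solutions, which proves $(A_0)$.

b) *Passage to larger fields.* Assume $(A_{j-1})$. Choose an ultrafilter on $\mathbb Z^n$ which contains the set $\{a\mid p(a)\ne0\}$ for every nonzero complex polynomial $p$. For $u\subset[j-1]$ let $\Omega_u^*$ be the ultrapower of $\Omega_u$. It consists of the functions $\mathbb Z^n\to\Omega_u$, two being identified if they agree on a set of the ultrafilter. It is an algebraically closed field which contains $\Omega_u$ as the constants.

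Let $x_j$ now denote the class of the identity map of $\mathbb Z^n$. Its entries lie in $\Omega^*_\emptyset$ and are algebraically independent over $\mathbb C$. For $l<j$ the entries of $x_l$ are algebraically independent over $\Omega^*_\emptyset$, since evaluating a relation at a suitable argument would give one over $\mathbb C$.

Viewed as a function of $a_j$, each $f_i$ defines a point
$$f_i^*(a_{j+1},\dots,a_q)\in \mathrm{Gr}(\Omega^*_{[j-1]\setminus i}).$$
These points satisfy the equations of $V$ with $x_j$ in place of $a_j$. Since $f_j$ does not depend on $a_j$, the point $f_j^*$ lies in $\mathrm{Gr}(\Omega_{[j-1]})$.

c) *Compatible transcendence bases.* Let $\Theta_\emptyset$ be a transcendence basis of $\Omega^*_\emptyset$ over $\mathbb C$ which contains the entries of $x_j$. For $u\ne\emptyset$ let $\Theta_u$ be a transcendence basis of $\Omega_u^*$ over the compositum of the fields $\Omega^*_v$ with $v\subsetneq u$. We include the entries of $x_l$ in $\Theta_{\{l\}}$. By induction, $\Omega_u^*$ is algebraic over $\mathbb C(\Theta_v\mid v\subset u)$.

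We claim that the $\Theta_u$ together are algebraically independent over $\mathbb C$. This is the familiar independence of such systems of fields (compare [12]); we include a proof.

List the sets by nondecreasing size, and suppose that $\Theta_u$ is dependent over its predecessors. Then $u\neq\emptyset$, and there is a relation
$$p(\theta,z)=0,\qquad p_0(z)\ne0.\tag{4.10}$$
Here $p$ has integer coefficients, $\theta$ is a tuple of distinct elements of $\Theta_u$, and $p_0(z)$ is one of the coefficients of $p(\cdot,z)$. Each $z_k$ lies in a field $\Omega^*_{v_k}$ with $u\not\subset v_k$. Complex coefficients are counted among the $z_k$.

On a set of the ultrafilter, (4.10) holds for the values of representing functions. Fix an argument in this set, so that now $\theta$ has entries in $\Omega_u$ and $z_k\in\Omega_{v_k}$. Each $z_k$ is a root of a nonzero polynomial over $\mathbb C[x_l\mid l\in v_k]$. To the polynomial ring $\Omega_u[x_l\mid l\in[j-1]\setminus u]$ adjoin the $z_k$, the inverse of $p_0(z)$, and the inverses of the leading coefficients of these polynomials.

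By (F3), the resulting domain has an $\Omega_u$-homomorphism into $\Omega_u$ which gives complex values to the $x_l$ with $l\notin u$. It preserves (4.10). The image of $z_k$ is a root of a nonzero polynomial over $\mathbb C[x_l\mid l\in u\cap v_k]$, and so lies in $\Omega_{u\cap v_k}$.

Doing this for every argument in the set gives a relation (4.10) with $z_k\in\Omega^*_{u\cap v_k}$. Since $u\cap v_k\subsetneq u$, this contradicts the choice of $\Theta_u$. The claim is proved.

d) *Specialization.* Order the elements of $\Theta=\bigcup\Theta_u$ other than the entries of $x_1,\dots,x_j$. Give $\mathbb C(\Theta)$ the lexicographic monomial valuation in these elements, trivial on $\mathbb C(x_1,\dots,x_j)$. By (F1) it extends to $\Omega^*_{[j-1]}$.

The algebraic closure of $\mathbb C(x_1,\dots,x_j)$ in this field contains the constants $\Omega_{[j-1]}$, and we identify it with $\Omega_{[j]}$. The valuation is trivial on it, and by (F1) it maps onto the residue field. We obtain a place with values in $\Omega_{[j]}$ which is the identity on $\Omega_{[j]}$. The subfield $\mathbb C(\Theta_v\mid v\subset u)$ has residue field $\mathbb C(x_l\mid l\in u\cup j)$. By (F1) again, the finite values of the place on $\Omega_u^*$ lie in $\Omega_{u\cup j}$.

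Divide the Plücker coordinates of each $f_i^*$ by one of least valuation, and apply the place. The equations of $V$ are preserved, and $f_j^*$ is unchanged. For $i\ne j$ the new point lies in $\mathrm{Gr}(\Omega_{[j]\setminus i})$. For $i>j$ it remains independent of $a_i$. This proves $(A_j)$. ∎

We call $A$ *generic* if any $n$ of its rows are independent and if, for each $q<n$, the polynomial $\Delta$ of Lemma 5 is nonzero on every array of $qM$ distinct rows. For general $C$ the condition refers to $AC^{-1/2}$. For each $m$ it excludes only the zeros of one nonzero polynomial in the entries of $A$.

**Theorem 1.** For every $n\ge2$ there are $\kappa,\varepsilon>0$ with the following property. Let $C$ be positive definite, let $A$ be generic, and let $1\le q<n$. Suppose that a list $\mathcal L(U)$ of at most $N$ conjugate bases is given for each working set $U$ of size $q-1$. Then all but at most $\kappa N^qm^{q-\varepsilon}$ working sets $W$ of size $q$ satisfy
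$$\sum_{i\in W}d(Y_i,Z)\ge\frac{\Phi}{16}\tag{4.11}$$
for every conjugate basis $Z$ for $W$ and every choice of $Y_i\in\mathcal L(W\setminus i)$.

*Proof.* For each exceptional set $W=\{i_1<\dots<i_q\}$ choose bases which violate (4.11). Lemma 2 gives signed selection matrices $\Sigma_1,\dots,\Sigma_q$ with
$$\sum_{p=1}^q\operatorname{rank}(\hat Z-\hat Y_{i_p}\Sigma_p)<\Phi/8.$$
Color the tuple $(i_1,\dots,i_q)$ with the matrices $\Sigma_p$ and the positions of the $Y_{i_p}$ in their lists. There are at most $\kappa_1N^q$ colors, where $\kappa_1$ depends only on $n$.

No color class contains a product $J_1\times\dots\times J_q$ with all $|J_p|=M$. Indeed, the $J_p$ would be disjoint, because all the tuples are increasing. On this product $\Gamma(\hat Y_{i_p}\Sigma_p)$ would depend only on $W\setminus i_p$. By (4.3) the corresponding array of gradients would be solvable, although $A$ is generic.

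By a theorem of Erdős [7], a subset of $[m]^q$ which contains no such product has at most $\kappa_2m^{q-1/M^{q-1}}$ elements, where $\kappa_2$ depends only on $q$ and $M$. Sum over the colors, and take the worst constants over $q<n$. ∎

**Theorem 2.** For every $n\ge2$ there are $m_0$ and $\eta>0$ such that the following holds whenever $C$ is positive definite and $A$ is generic with $m\ge m_0$ rows.

i) Let one conjugate basis $Z_W$ be assigned to each working set, and let $1\le q<n$. Then some $W$ of size $q$ has
$$\sum_{i\in W}d(Z_{W\setminus i},Z_W)\ge\frac\Phi{16},\qquad\max_{i\in W}d(Z_{W\setminus i},Z_W)\ge\frac{\min\{q,n-q\}}{32}.$$
For the ordered bases these quantities never exceed $\Phi$ and $\min\{q,n-q\}$.

ii) For every $h\ge1$, the least rank $k(h)$ of an update rule of depth $h$ satisfies
$$\max\Big\{1,\frac n{64(h+1)}\Big\}\le k(h)\le2+\Big\lceil\frac{3n}h\Big\rceil.$$

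iii) Every update rule of rank at most $n/64$ produces at least $m^\eta$ different bases for some working set. There is a rule of rank at most 3 which produces at most $m^{2n}$ bases for each working set.

*Proof.* Choose $m_0$ and $\eta$ so that $\kappa N^qm^{q-\varepsilon}<\binom mq$ whenever $m\ge m_0$, $N\le m^\eta$ and $1\le q<n$.

i) Apply Theorem 1 with $N=1$, the inequality $\Phi\ge qs/2$, and Lemma 1.

For the other parts take $q=\lfloor n/2\rfloor$. Then $\Phi/(16q)=(q+1)/32>n/64$.

ii) For $h=1$ the ordered bases give the upper bound. For $h\ge2$ apply Lemma 3 with $\ell=\lfloor h/2\rfloor\ge h/3$. Dropping a constraint enlarges the span of the basis, so $k(h)\ge1$.

Now let $h$ be odd, and consider a rule of depth $h$ and rank $k$. For each working set $W$ of size $q-1$ or $q$, fix a working set $\tilde W$ which differs from it in one constraint. Let $\omega(W)$ be the path $W,\tilde W,W,\dots,W$ with $h$ terms. For $|U|=q-1$ let $Z_U$ be the basis at the end of the initial path $\omega(U)$. For $|W|=q$ let $Z_W$ be the basis at time $2h-1$ when the last $h$ sets are $\omega(W)$.

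The path $\omega(W\setminus i)$ followed by $\omega(W)$ leads from $Z_{W\setminus i}$ to $Z_W$ in $h$ updates. By (2.1), $d(Z_{W\setminus i},Z_W)\le hk$ for all $W$ and $i\in W$. Part i) gives $hk>n/64$. For even $h$, a rule of depth $h$ also has depth $h+1$.

iii) Let $\mathcal L(U)$ consist of all bases which the rule produces for $U$. The paths $W,W\setminus i$ show that every $W$ of size $q$ violates (4.11). By Theorem 1 some list has more than $m^\eta$ elements. The second assertion is Lemma 3 with $\ell=n$. ∎

Lemma 5 also has a consequence in which no constraints appear.

**Corollary.** Suppose that a real $(r,r)$-matrix $S(H)$ with $S(H)'S(H)=H$ is chosen, in any way, for every positive definite $(r,r)$-matrix $H$. Then there are $H$ and $v\in E^r$ with
$$\operatorname{rank}\big(S(H+vv')-S(H)\big)\ge\frac{r-8}{16}.$$

*Proof.* Let $k$ be the largest of these ranks. Take any $q\ge1$ and put $n=q+r$. Choose a real array of $qM$ gradients with $\Delta\ne0$, such that all square submatrices of the matrix they form are nonsingular.

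For a set $W$ of $q$ of these gradients, let $B_W$ be the basis matrix of $T_W$ whose first $r$ rows form the identity. For a set $U$ of $q-1$ gradients, take the basis matrix of $T_U$ whose first $r+1$ rows form the identity, and let $B_U$ consist of its first $r$ columns. If $U\subset W$, every column of $B_W-B_U$ is a multiple of the omitted column. Thus $\operatorname{rank}(B_W-B_U)\le1$.

The positive definite matrices $H_W=B_W'B_W$ and $H_U=B_U'B_U$ therefore differ by at most two terms $\pm vv'$. If positive terms are applied first, the intermediate matrix is positive definite. Hence $S(H_W)-S(H_U)$ has rank at most $2k$, and so does the difference of the inverses.

Put $Z_W=B_WS(H_W)^{-1}$ and $Y_U=B_US(H_U)^{-1}$. Then $Z_W$ is a normalized basis for $W$, and $\operatorname{rank}(Z_W-Y_{W\setminus i})\le2k+1$. Since the array is not solvable, (4.3) gives $q(2k+1)\ge\Phi/8$. Finally, $\Phi/q\to r$ as $q\to\infty$. ∎

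**Remark.** The matrices $B_W$ in the last proof depend on $W$ alone and change by rank one. The lower bounds are therefore caused by conjugacy.

For $q\le n/2$, all the working sets in Theorem 1 can be active sets of feasible points. It suffices to take for $\{x\mid Ax\le b\}$ a small generic perturbation of the dual of a cyclic polytope. Admitting arbitrary paths is appropriate when problems with the same $C$ and $A$ are solved repeatedly from warm starts. Nothing is claimed about a single run of the method in [3], or about operation counts.

We do not know whether the factor 16 in (4.11) can be removed, or whether $m_0$ can be taken to be polynomial in $n$.
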